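# When is tilting optimal? Sensitivity analysis with averaged controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the difference in means, the tilted sensitivity analysis of Fogarty (2025) reduces each matched set to one number, the treated response minus the average of $J$ control responses. We ask for the largest design sensitivity that any valid test can extract from these numbers. With pairs and Gaussian errors the answer is infinite, so the difference in means is far from best. We show that a second control reverses this conclusion. The largest design sensitivity is characterized through complete mixability, and for Gaussian errors we find it exactly for every $J\ge2$ and every effect size. It is finite. Tilting attains it if and only if the mean positive difference is at most $J$ times the mean size of a negative difference. Beyond that threshold it is attained by tilting after an asymmetric form of inner trimming. For a broad class of other errors, including skewed and heavy-tailed laws, tilting is exactly optimal for all sufficiently small effects.

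## 1 Introduction

Matching can make treated and control individuals comparable only on covariates that were measured. The model of Rosenbaum (1987) lets their odds of treatment differ by a factor of at most $\Gamma$, and a sensitivity analysis asks whether bias of that size could explain the data. Tests are often compared by their design sensitivity (Rosenbaum, 2004), the largest $\Gamma$ that they can rule out in large samples when the treatment has an effect and there is no bias.

In paired studies, much is gained by transforming the treated-minus-control differences. Statistics that discount small differences can have far larger design sensitivity than the mean (Rosenbaum, 2010, 2013). Howard and Pimentel (2021) construct a signed rank test whose design sensitivity is infinite for Gaussian differences.

With several controls, the conventional analysis (Gastwirth et al., 2000) computes its worst-case expectation from every response in a matched set. Fogarty (2023, 2025) showed that one may instead average the controls and center the resulting difference as if it came from a pair. This is the tilted sensitivity analysis, and its design sensitivity is given by the paired formula. Fogarty (2025) compares it with the conventional analysis. He also proves that tilting is, up to scale, the only continuous monotone transformation whose worst-case expectation is always exactly zero.

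Uniqueness in this sense does not imply optimality. A valid statistic may have a negative worst-case expectation, and a valid test need not be a sum at all. The paired results suggest that a better use of the same differences should be easy to find. To our knowledge, whether one exists has not been studied.

We show that often none exists. In §3 we define a ceiling on the design sensitivity of every test based on the differences, and relate it to complete mixability (Wang and Wang, 2011). In §4.2 we compute the ceiling for Gaussian errors and give the exact range of effects for which tilting attains it. This range contains the Gaussian settings in Table 1 of Fogarty (2025). The proof requires the mixability of a law that is asymmetric, bimodal and unbounded, whereas the standard sufficient conditions require symmetry or bounded support (Wang, 2015). In §4.3 we prove exact optimality for small effects without assuming normality. Proofs are in the appendix.

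## 2 Background and review

### 2.1 Sensitivity analysis after matching

Each of $I$ matched sets has $n=J+1$ members, one of whom is treated. Let $Z_{ij}$ be the treatment indicator and $Y_{ij}$ the observed response for member $j$ of set $i$. Let $\mathcal F$ contain the potential outcomes $(y_{0ij},y_{1ij})$ and the unobserved covariates $u_{ij}\in[0,1]$. We condition on the matched structure throughout. The sensitivity model at $\Gamma\ge1$ makes assignments independent across sets, with

$$\operatorname{pr}(Z_{ij}=1\mid\mathcal F)=\Gamma^{u_{ij}}\Big/\sum_{\ell=1}^n\Gamma^{u_{i\ell}}.\tag{1}$$

The sharp null hypothesis states that $y_{0ij}=y_{1ij}$ for all $i,j$. Define

$$q_{ij}=Y_{ij}-\frac1J\sum_{\ell\ne j}Y_{i\ell},\qquad T_i=\sum_{j=1}^nZ_{ij}q_{ij}.$$

We call $T_i$ the *difference* in set $i$. The scores $q_{i1},\dots,q_{in}$ sum to zero and are fixed under the sharp null.

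### 2.2 The tilted statistic

Write $y^+=\max(y,0)$, $y^-=\max(-y,0)$ and $h_\Gamma(y)=y^+/\Gamma-y^-$. Up to a positive factor, the tilted statistic is $\sum_ih_\Gamma(T_i)$. Its null expectation is nonpositive because

$$\Gamma^uh_\Gamma(y)\le y\qquad(0\le u\le1).\tag{2}$$

Suppose the $T_i$ are independent copies of $T$, with $E(T)>0$ and $E(T^-)>0$. Under regularity conditions, Theorem 2 of Fogarty (2025) gives the design sensitivity

$$\tilde\Gamma_{tilt}=\frac{E|T|+E(T)}{E|T|-E(T)}=\frac{E(T^+)}{E(T^-)}.\tag{3}$$

The variance used in that paper involves all the scores, but it does not affect (3).

### 2.3 Complete mixability

Call a probability measure *mixable* if it is the common marginal law of some $X_1,\dots,X_n$ with $X_1+\dots+X_n=0$. This is $n$-complete mixability with center zero. We use the same word for nonnegative multiples of such measures. We will need the following result.

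**Fact 1** (Wang and Wang, 2016; see Wang, 2015, §2.2). *Let $F_1,\dots,F_n$ have nondecreasing densities on their supports $[a_j,b_j]$ and means $\mu_j$, and let $L=\max_j(b_j-a_j)$. There exist $X_j\sim F_j$ with constant sum if and only if*

$$\sum_ja_j+L\le\sum_j\mu_j\le\sum_jb_j-L.$$

For uniform laws, the condition says that no interval is longer than all the others combined.

## 3 A ceiling for sensitivity analyses based on differences

A *null population at* $\Gamma$ generates matched sets independently from one distribution, with the sharp null true and treatment assigned by (1). For a law $P$ on $\mathbb R$, define the *ceiling*

$$\Gamma_J^*=\inf\{\Gamma\ge1:\ T_i\sim P\text{ in some null population at }\Gamma\}.$$

Consider any test that depends on the data through $(T_1,\dots,T_I)$. At $\Gamma>\Gamma_J^*$, its power against $P$ equals its Type I error rate in some null population, for every $I$. Hence no such test that is valid, even asymptotically, has design sensitivity above $\Gamma_J^*$.

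Let $\mathcal S_J$ be the set of measurable functions $s$ such that

$$\sum_{j=1}^ns(x_j)\le0\quad\text{whenever}\quad\sum_{j=1}^nx_j=0.$$

By (2), $h_\Gamma\{s(T_i)\}$ has nonpositive null expectation for each $s\in\mathcal S_J$. The next theorem shows that these statistics suffice to reach the ceiling.

**Theorem 1.** *Let $J\ge1$, $\Gamma\ge1$ and $T\sim P$. Exactly one of the following holds.*

*(a) The measure $wP$ is mixable for some measurable $w:\mathbb R\to[1/\Gamma,1]$. In this case $T_i\sim P$ in some null population at $\Gamma$.*

*(b) Some continuous $s\in\mathcal S_J$ with $|s|\le1$ has $E\,h_\Gamma\{s(T)\}>0$. In this case the test that rejects when $\sum_ih_\Gamma\{s(T_i)\}\ge\{2I\log(1/\alpha)\}^{1/2}$ has level $\alpha$ given $\mathcal F$, and its power against $P$ tends to one.*

*Consequently*

$$\Gamma_J^*=\max\left\{1,\ \sup_s\frac{E\{s(T)^+\}}{E\{s(T)^-\}}\right\},\tag{4}$$

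*where $s$ ranges over members of $\mathcal S_J$ with $0<E|s(T)|<\infty$. If $\Gamma_J^*$ is finite, then (a) holds at $\Gamma_J^*$.*

Theorem 1 combines the usual duality for mixability (Wang, 2015, Theorem 1) with a duality of the kind known for gain–loss ratios (Bernardo and Ledoit, 2000). The difficulty lies in evaluating (4). The choice $s(x)=x$ gives tilting, and its optimality reduces to a property of one measure.

**Corollary 1.** *Suppose $E|T|<\infty$, $E(T)>0$, $E(T^-)>0$ and $P\{0\}=0$. Then $\Gamma_J^*\ge\tilde\Gamma_{tilt}$, with equality if and only if*

$$P_{tilt}(dx)=\tilde\Gamma_{tilt}^{-1\{x>0\}}P(dx)$$

*is mixable.*

### 3.1 Pair matching

For $J=1$, mixable means symmetric about zero. If $P$ has a positive continuous density $f$, Theorem 1 gives $\Gamma_1^*=\sup_xf(x)/f(-x)$. This is the density ratio that appears in Rosenbaum (2010) and Howard and Pimentel (2021). The density of $P_{tilt}$ jumps at zero, so it is not symmetric. For such laws, tilting is therefore never optimal with pairs.

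### 3.2 Asymmetric inner trimming

Every odd function belongs to $\mathcal S_1$. For $J\ge2$, an odd member of $\mathcal S_J$ must be additive, and hence linear. Symmetric trimming of the differences is thus ruled out, but an asymmetric version remains. For $t\ge0$, let

$$s_t(x)=(x-Jt)^+-(x+t)^-.\tag{5}$$

This function ignores differences in $[-t,Jt]$.

To see that $s_t\in\mathcal S_J$, note that $x-s_t(x)$ is $x$ clipped to $[-t,Jt]$. If some coordinate of a zero-sum vector is at least $Jt$, the clipped values sum to at least $Jt-Jt=0$. Otherwise clipping lowers no coordinate. Embrechts and Puccetti (2006) use the same clipped functions to bound sums of dependent risks.

## 4 Comparing tilting with the ceiling through design sensitivity

### 4.1 Generative model for comparison

As in Fogarty (2025), suppose there is no hidden bias and

$$Y_{ij}=\alpha_i+\tau Z_{ij}+\epsilon_{ij}.$$

Here $\tau>0$, and the errors are independent draws from a mean-zero law $F_\epsilon$, independent of the assignments. Then $T$ is distributed as $\tau+W$, where $W=\epsilon_1-J^{-1}\sum_{j=2}^n\epsilon_j$.

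### 4.2 The exact ceiling for Gaussian errors

Let $N$ be standard normal, with density $\varphi$ and upper tail probability $\bar\Phi$. Put

$$\Psi(z)=E(N-z)^+=\varphi(z)-z\bar\Phi(z),\qquad m(z)=\Psi(z)/\bar\Phi(z).$$

The function $m$ is strictly decreasing, since

$$m'(z)=m(z)\{z+m(z)\}-1=-\operatorname{var}(N\mid N>z).\tag{6}$$

**Theorem 2.** *Let $J\ge2$, let $F_\epsilon$ be Gaussian, and let $\delta=\tau/\operatorname{sd}(T)>0$. Then*

$$\Gamma_J^*=\max_{t\ge0}\frac{\Psi(Jt-\delta)}{\Psi(t+\delta)}<\infty,\tag{7}$$

*and the supremum in (4) is attained by a function of the form (5). Moreover, $\Gamma_J^*=\tilde\Gamma_{tilt}$ if and only if*

$$E(T\mid T>0)\le J\,E(-T\mid T<0).\tag{8}$$

Condition (8) reads $m(-\delta)\le Jm(\delta)$. The ratio $m(-\delta)/m(\delta)$ increases from 1 and is asymptotic to $\delta^2$. So (8) holds exactly when $\delta\le\delta_J$, for a threshold satisfying $\delta_J\sim\sqrt J$.

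Table 1 evaluates the threshold. To match Fogarty (2025), effects are also given in units of $\sigma=\operatorname{sd}(\epsilon_1-\epsilon_2)$, so that $\delta=(\tau/\sigma)\{2J/(J+1)\}^{1/2}$.

| | $J=1$ | $J=2$ | $J=3$ | $J=5$ |
|---|---|---|---|---|
| Threshold $\delta_J$ | – | 0.768 | 1.235 | 1.871 |
| Threshold for $\tau/\sigma$ | – | 0.66 | 1.01 | 1.45 |
| $\tilde\Gamma_{tilt}$ at the threshold | – | 7.04 | 24.7 | 158 |
| $\Gamma_J^*$ at $\tau/\sigma=1/2$ | $\infty$ | 4.30 | 4.70 | 5.12 |

*Table 1. Gaussian errors. For $J\ge2$, tilting is optimal up to the threshold and attains the values in the last row. Entries come from the formulas, not from simulation.*

Above the threshold, trimming strictly helps. For $J=2$ and $\tau/\sigma=1$, tilting gives 19.8. Tilting after (5), with $t\approx0.55\operatorname{sd}(T)$, gives the ceiling of 23.6.

*Remark 1.* Theorem 2 warns against applying paired methods to averaged differences. At $\Gamma=\Gamma_J^*$ there is a population with no treatment effect whose differences are exactly Gaussian with mean $\tau$. If the paired test of Howard and Pimentel (2021) were applied to those differences, its Type I error rate would tend to one. No inspection of the differences could reveal the problem.

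### 4.3 Small effects and general errors

Exact optimality is not special to the Gaussian law. Let $f$ be the density of $W$.

**Assumption 1.** *The law $F_\epsilon$ has a bounded, continuous, strictly positive density. There are constants $\kappa<1$, $L_0>0$ and $\tau_0>0$ such that*

$$J^2f(-Jx-\tau)\le\kappa f(x-\tau)\qquad(|x|\ge L_0,\ 0\le\tau\le\tau_0).$$

The inequality keeps either tail from being much heavier than the other. For $J\ge2$ it holds in each of the following cases.

- For symmetric log-concave errors with full support, such as the logistic and the double exponential, $f$ is symmetric and log-concave. The ratio $J^2f(-Jx-\tau)/f(x-\tau)$ then tends to zero.
- For finite location mixtures of Gaussians, which may be skewed in either direction, the ratio also tends to zero.
- For $t_k$ errors with $k>1$, we have $f(x)\sim C|x|^{-k-1}$, and the ratio tends to $J^{1-k}$.

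**Theorem 3.** *Let $J\ge2$ and suppose Assumption 1 holds. There is a $\tilde\tau>0$ such that $\Gamma_J^*=\tilde\Gamma_{tilt}$ for all $0<\tau<\tilde\tau$.*

The conclusion is an equality on a whole interval of effects, not an expansion at $\tau=0$.

*Remark 2.* Theorem 4 of Fogarty (2025) shows that the conventional analysis can beat tilting for small effects and left-skewed errors. Under Assumption 1, no other use of the differences can close that gap. The advantage comes from looking at the individual control responses.

## 5 Discussion

With pairs, a bias of size $\Gamma$ must reproduce the frequency of each difference $x$ relative to $-x$, and a test can search for the $x$ at which this is hardest. With two or more controls, a large score can be offset by several small ones. Theorems 2 and 3 show that this freedom can leave only one effective constraint, that the scores average to zero. Tilting tests exactly that constraint.

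The ceiling concerns tests based on the differences. It does not apply to methods that trim before averaging (Rosenbaum, 2013) or weight sets by their dispersion (Rosenbaum, 2014). Where tilting attains the ceiling, such within-set information is the only possible source of a larger design sensitivity. We make no claim that tilting maximizes finite-sample power.

We have not found the ceiling at all effect sizes for non-Gaussian errors, and the proof of Theorem 3 gives no explicit value of $\tilde\tau$. It would be useful to know whether (8) remains the exact criterion for all symmetric log-concave errors.

# Appendix

## A Proofs for Section 3

### A.1 Proof of Theorem 1

Suppose $wP$ is mixable, with $1/\Gamma\le w\le1$. Every $P$-integrable $s\in\mathcal S_J$ then satisfies

$$E\,h_\Gamma\{s(T)\}\le\int sw\,dP\le0.\tag{9}$$

So (a) excludes (b).

Now suppose (a) fails. The mixable probability measures form a convex set $\mathcal M$. It is weakly closed, because couplings with tight marginals are tight and the zero-sum hyperplane is closed. The set

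$$\mathcal N=\left\{wP\Big/\int w\,dP:\ 1/\Gamma\le w\le1\right\}$$

is convex. It is weakly compact, being a continuous image of a weak-$*$ compact subset of $L^\infty(P)$.

The two sets are disjoint. By the Hahn–Banach theorem, some bounded continuous $s$ has nonpositive integral on $\mathcal M$ and positive integral on $\mathcal N$. Rescale it so that $|s|\le1$. Empirical laws of zero-sum vectors lie in $\mathcal M$, so $s\in\mathcal S_J$. Taking $w=\Gamma^{-1\{s>0\}}$ gives $E\,h_\Gamma\{s(T)\}>0$. The level of the test in (b) follows from (2) and Hoeffding's inequality, and its power from the law of large numbers.

To build the null population in case (a), let $\Pi$ be the law of a zero-sum vector $X$ with marginals proportional to $wP$. Draw $X$ from the law whose density with respect to $\Pi$ is proportional to $\sum_j1/w(X_j)$. Set $y_{0j}=y_{1j}=JX_j/n$, so that $q_j=X_j$. Choose $u_j\in[0,1]$ with $\Gamma^{u_j}=1/w(X_j)$. Under (1),

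$$\operatorname{pr}(T\in A)\ \propto\ \sum_jE_\Pi\left[\frac{1\{X_j\in A\}}{w(X_j)}\right]\ \propto\ P(A).$$

Finally, if $\Gamma$ is less than the right side of (4), then (9) fails for some $s$, so (b) holds. The test in (b) shows that no null population at $\Gamma$ yields $P$. If $\Gamma$ is at least the right side of (4), then (b) fails and (a) holds. ∎

At $\Gamma=1$, the theorem says that a finite measure $\mu$ is mixable if and only if $\int s\,d\mu\le0$ for all bounded continuous $s\in\mathcal S_J$. Hence sums and integrals of mixable measures are mixable whenever their total mass is finite. We use this freely below.

### A.2 Proof of Corollary 1

The inequality follows from (4) with $s(x)=x$. Equality holds exactly when (a) holds at $\Gamma=\tilde\Gamma_{tilt}$. A mixable $wP$ has first moment zero. At this $\Gamma$ we have $\int xw\,dP\ge E\,h_\Gamma(T)=0$, with equality only if $wP=P_{tilt}$. ∎

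## B Theorem 2

Throughout this section $J\ge2$. The main step is the following proposition.

**Proposition 1.** *Let $a>0$, and suppose that either*

*(i) $m(c)=Jm(a)$, or*

*(ii) $c=-a$ and $m(c)<Jm(a)$.*

*Let $\mu_{a,c}$ have density $\varphi(x+c)/\Psi(c)$ for $x>0$ and $\varphi(x-a)/\Psi(a)$ for $x<0$. Then $\mu_{a,c}$ is mixable.*

We cut each half of $\mu_{a,c}$ into uniform layers, as Rüschendorf and Uckelmann (2002) do for symmetric unimodal laws. We then allot negative layers to each positive layer so that every resulting block is mixable. Section B.1 identifies suitable blocks, and §§B.2–B.3 construct the allotment. Write $U[x,y]$ for the uniform law on $[x,y]$.

### B.1 Mixable blocks

**Lemma 1.** *Let $\mu$ be a finite measure on $[-b,b]$ with first moment zero. Suppose its density is nondecreasing on $(-b,0)$ and also on $(0,b)$. If these intervals have masses in the ratio $(n-k):k$ for an integer $1\le k\le J$, then $\mu$ is mixable.*

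*Proof.* Apply Fact 1 to $k$ copies of the normalized positive half and $n-k$ copies of the normalized negative half. Here $\sum_j\mu_j=0$, $\sum_jb_j=kb$ and $L\le b$, so the right inequality holds. The left one follows because $\mu_j-a_j\ge b_j-\mu_j$ for nondecreasing densities. Now permute the coordinates at random. ∎

Call an interval $[l,b]\subset[0,\infty)$ *wide* if $(b-l)/(b+l)\ge6/(5J)$. For wide intervals, the restriction to integer $k$ can be removed.

**Lemma 2.** *Let $[l,b]$ be wide, let $(l+b)/J\le r\le b$, and put $\lambda=(l+b)/r$. Then $\mu=U[l,b]+\lambda U[-r,0]$ is mixable.*

*Proof.* The measure $\mu$ has first moment zero, and $1\le\lambda\le J$. Put $\lambda_k=(n-k)/k$. By Lemma 1 we may assume $\lambda_{k+1}<\lambda<\lambda_k$ for some $k$. Then $1\le k<n/2$. Define $\beta\in(0,1)$ and $\chi$ by

$$\lambda=(1-\beta)\lambda_k+\beta\lambda_{k+1}=\lambda_k(1-\chi\beta),\qquad\chi=\frac n{(k+1)(n-k)}\le\frac{J+1}{2J}.$$

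Let $\gamma=\beta\lambda_{k+1}/\lambda$, so that $\gamma<\beta$. For $0\le z\le1$, put $p=\beta+z(1-\beta)$ and $p'=\gamma+z(1-\gamma)\le p$. Split $\mu=\mu'+\mu''$, where

$$\mu''=\beta\,U[l,\ l+p(b-l)]+\beta\lambda_{k+1}\,U[-r,\ -(1-p')r].$$

The remainder $\mu'$ has a nonnegative density that is nondecreasing on $(-b,0)$ and on $(0,b)$. Its masses there are $(1-\beta)\lambda_k$ and $1-\beta$.

We choose $z$ to make the first moment of $\mu'$ zero. At $z=1$ this moment is negative, since $\lambda_k>\lambda$. At $z=0$, writing $\omega=(b-l)/(b+l)$, it equals

$$\frac{(1-\beta)(l+b)}2\left\{1+\omega\beta-\frac{1-\beta}{(1-\chi\beta)^2}\right\}.$$

This has the sign of $R=(1+\omega\beta)(1-\chi\beta)^2-(1-\beta)$, which increases in $\omega$ and decreases in $\chi$. For $J\ge3$, it suffices to check $\chi=(J+1)/(2J)\le2/3$ and $\omega=1/J=2\chi-1$. These values give

$$R=\chi(2-3\chi)\beta^2+\chi^2(2\chi-1)\beta^3\ge0.$$

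For $J=2$, the values $\chi=3/4$ and $\omega=3/5$ give $R=\beta\{1/10-(27/80)\beta(1-\beta)\}>0$. By continuity, some $z$ makes the first moments of both $\mu'$ and $\mu''$ zero.

For that $z$, $\mu'$ is mixable by Lemma 1. The measure $\mu''$ is proportional to a sum of $n$ uniform laws: $k+1\ge2$ of length $p(b-l)$, and $n-k-1\ge1$ of length $p'r$. Fact 1 applies at once if $n-k-1\ge2$. Otherwise $n=3$. Wideness then gives $l\le b/4$, so $p'r\le2p(b-l)$ and Fact 1 again applies. ∎

**Lemma 3.** *Let $0\le l<b$, and let $K$ be a measure on $(0,b]$ with first moment $l+b$ and mass at most $J$. If $K$ has mass exactly $J$, or if $[l,b]$ is wide, then*

$$U[l,b]+\int U[-r,0]\,K(dr)$$

*is mixable.*

*Proof.* The first case is Lemma 1 with $k=1$. For the second, put $x=(l+b)/J$, so that $\int(r-x)\,K(dr)\ge0$. Let $K'$ consist of all of $K$ on $(0,x)$ and a constant fraction of $K$ on $[x,b]$, chosen so that $\int(r-x)\,K'(dr)=0$. The measure in question equals

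$$\int\left\{\frac r{l+b}U[l,b]+U[-r,0]\right\}K(dr).$$

The integral against $K'$ is mixable by Lemma 1 with $k=1$. The measure $K-K'$ is supported on $[x,b]$, where the integrand is mixable by Lemma 2. ∎

### B.2 An inequality for Gaussian layers

Under the hypotheses of Proposition 1, $c<a$ and $\rho=m(c)/m(a)$ lies in $(1,J]$. Put $d=c^-$. For $b>d$, let

$$l_b=(2d-b)^+,\qquad\Sigma_b=l_b+b=\max(b,2d).$$

Define measures $\pi$ on $(d,\infty)$ and $\nu$ on $(0,\infty)$ by the densities

$$\pi(b)=\frac{(b-l_b)(b+c)\varphi(b+c)}{\Psi(c)},\qquad\nu(r)=\frac{r(r+a)\varphi(r+a)}{\Psi(a)}.$$

Since $\varphi'(x)=-x\varphi(x)$,

$$\mu_{a,c}=\int U[l_b,b]\,\pi(db)+\int U[-r,0]\,\nu(dr).\tag{10}$$

Compare masses and first moments on each half-line. This shows that $\pi$ has mass $1/m(c)$, that $\nu$ has mass $1/m(a)$, and that

$$\int\Sigma_b\,\pi(db)=\int r\,\nu(dr)=2.\tag{11}$$

**Lemma 4.** *For all $z\ge0$ and $0<B\le\infty$,*

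$$\int_{b\le B}(\Sigma_b-Jz)^+\,\pi(db)\le\int_{r\le B}(r-z)^+\,\nu(dr).\tag{12}$$

*Proof.* First take $B=\infty$. It suffices to prove (12) with $\rho$ in place of $J$. If $\rho z\le2d$, the left side is then $2-z/m(a)=\int(r-z)\,\nu(dr)$, and the claim follows.

If $\rho z>2d$, the right side minus the left equals

$$D(z)=\int(r-z)^+\,\nu(dr)-\int_0^\infty(b-\rho z)^+\,\tilde\pi(b)\,db,$$

where $\tilde\pi(b)=b(b+c)\varphi(b+c)/\Psi(c)$. Consider $D$ on all of $[0,\infty)$. The signed density $\tilde\pi$ has mass $1/m(c)$ and first moment 2. So $D$ and $D'$ vanish at zero, and they also vanish at infinity.

We have $D''(z)=\nu(z)-\rho^2\tilde\pi(\rho z)$. The ratio $\tilde\pi(\rho z)/\nu(z)$ is a positive multiple of

$$\frac{z+c/\rho}{z+a}\exp\left\{\frac{(z+a)^2-(\rho z+c)^2}2\right\}.$$

This is log-concave where it is positive, because $c/\rho<a$ and $\rho>1$. Hence $\{D''<0\}$ is an interval. On either side of that interval, convexity and the boundary conditions give $D\ge0$. Concavity then gives $D\ge0$ inside it.

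Now fix $z$, and let $H(B)$ be the right side of (12) minus the left. For $B\le z$ we have $H(B)=0$, since $\Sigma_b\le2b\le Jz$ for $b\le B$. For $b>z$, the derivative $H'(b)$ has the sign of $1-Q(b)$, where

$$Q(b)=\frac{(\Sigma_b-Jz)^+\pi(b)}{(b-z)\nu(b)}$$

and $Q(b)=0$ for $b\le d$. We claim that $Q$ is nondecreasing. It is continuous, so we may check two ranges separately.

On $(d,2d]$, $Q$ vanishes unless $Jz<2d$. In that case $z<d$, and

$$(\log Q)'(b)=\frac2{b-d}-\frac1{b-z}-\frac1b-\frac1{b+a}+a-c>0,$$

because $b-z>b-d$ and $b\ge2(b-d)$. For $b>2d$, $Q$ is a positive multiple of

$$\frac{(b-Jz)^+}{b-z}\cdot\frac{b+c}{b+a}\cdot e^{(a-c)b},$$

and each factor is nonnegative and nondecreasing.

Thus $H$ starts at zero and never increases after it has begun to decrease. Since $H(\infty)\ge0$, we have $H\ge0$ everywhere. ∎

### B.3 Proof of Proposition 1

For finite measures with finite first moments, write $\xi\le_{cx}\zeta$ if $\int g\,d\xi\le\int g\,d\zeta$ for all convex $g$. Write $\xi\le_E\zeta$ if this holds for all nonnegative convex $g$.

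**Fact 2** (Beiglböck and Juillet, 2016, Lemma 4.6 and Theorem 4.8). *Suppose $\xi\le_E\zeta$. Among measures $\zeta'$ with $\xi\le_{cx}\zeta'\le\zeta$ there is a least one in the order $\le_{cx}$, called the shadow $S^\zeta(\xi)$. If $\xi=\xi_1+\xi_2$, then*

$$S^\zeta(\xi)=S^\zeta(\xi_1)+S^{\zeta-S^\zeta(\xi_1)}(\xi_2).$$

We follow their left-curtain construction, serving the positive layers in increasing order of $b$.

*Step 1: allotting the negative layers.* Let $\zeta$ be $\nu$ plus an atom of mass $J/m(c)$ at zero. For $B>d$, let $\xi_B$ be the image of $J\pi|_{(d,B]}$ under $b\mapsto\Sigma_b/J$. We claim that

$$\xi_B\le_E\zeta|_{[0,B]}.$$

On $[0,\infty)$, a nonnegative convex $g$ is the sum of two parts. One is the nonincreasing function $x\mapsto\min_{[0,x]}g$. The other is a nonnegative mixture of the functions $(x-z)^+$ with $z\ge0$. The atom handles the first part, since its mass is at least that of $\xi_B$. Lemma 4 handles the second.

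Let $\zeta_B=S^\zeta(\xi_B)$. By minimality, $\zeta_B$ precedes the shadow of $\xi_B$ in $\zeta|_{[0,B]}$ in convex order. It is therefore supported on $[0,B]$. It has the same mass and first moment as $\xi_B$, and it increases with $B$ by Fact 2.

Hence there is a measure on pairs $(b,r)$ whose restriction to $\{b\le B\}$ has $r$-marginal $\zeta_B$ for every $B$. Disintegrate it as $\pi(db)K_b(dr)$. For almost every $b$, the measure $K_b$ is supported on $[0,b]$ and has mass $J$ and first moment $\Sigma_b$.

The total $\int K_b\,\pi(db)$ is at most $\zeta$. By (11) it has the same first moment as $\zeta$, so it equals $\nu$ on $(0,\infty)$. Thus (10) becomes

$$\mu_{a,c}=\int\left\{U[l_b,b]+\int_{(0,b]}U[-r,0]\,K_b(dr)\right\}\pi(db).$$

By Lemma 3, the block indexed by $b$ is mixable if $K_b\{0\}=0$ or if $[l_b,b]$ is wide. In case (i),

$$\int K_b\{0\}\,\pi(db)=J/m(c)-1/m(a)=0,$$

and the proof is complete.

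*Step 2: the narrow layers have little mass.* In case (ii), $a=d$. Put $B=d+6d/(5J)$ and $x=2d/J$. Every layer with $b\ge B$ is wide, so it remains to show that $\zeta_B\{0\}=0$.

The measure $\xi_B$ is a single atom at $x$. Its mass is

$$A=\frac{2J}{\Psi(-d)}\int_0^{6d/(5J)}y^2\varphi(y)\,dy\le\frac{1.152\,d^3\varphi(0)}{J^2\Psi(-d)}.$$

On the other hand, with $e_0=xd+x^2/2$,

$$\nu(0,x)\ge\frac{x^2d\,\varphi(d+x)}{2\Psi(d)}=\frac{2d^3\varphi(d)\exp(-e_0)}{J^2\Psi(d)}.$$

The Mills ratio bound $\bar\Phi(d)\ge d\varphi(d)/(1+d^2)$ gives $\varphi(d)/\Psi(d)\ge1+d^2$. Convexity of $\Psi$ gives $\Psi(-d)\ge\varphi(0)+d/2\ge\varphi(0)(1+1.25d)$. Therefore

$$\nu(0,x)/A\ge1.73\,(1+d^2)(1+1.25d)\exp(-e_0).\tag{13}$$

We show that the right side exceeds one. Suppose $d\le1$. Then $x\le d$ and convexity of the exponential give

$$\exp(e_0)\le\exp(1.5d^2)\le1+3.5d^2<1.73(1+2.25d^2)\le1.73(1+d^2)(1+1.25d).$$

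Suppose $d\ge1$. Since $d\le m(-d)<Jm(d)$, we have $x\le2m(d)$. By (6), $e_0\le2m(d)\{d+m(d)\}\le2$. The right side of (13) is then at least $7.78\exp(-2)>1$. In both cases $A<\nu(0,x)$.

*Step 3: the narrow layers do not use the atom.* Consider the restrictions of $\nu$ to intervals $[r_1,r_2]$ of mass $A$, with $0<r_1<r_2\le\infty$. By Step 2, one of them lies inside $(0,x)$, so its mean is below $x$. The rightmost one has the largest mean among submeasures of $\zeta$ with mass $A$. Its mean is therefore at least that of $\zeta_B$, which is $x$.

By continuity, some such restriction $\zeta'$ has mean $x$. Then $\xi_B\le_{cx}\zeta'\le\zeta$, and minimality gives $\zeta_B\le_{cx}\zeta'$. So $\zeta_B$ is supported on $[r_1,\infty)$ and has no atom at zero. ∎

### B.4 Proof of Theorem 2

Rescale so that $T$ has density $f_\delta(x)=\varphi(x-\delta)$. Let

$$G(t)=\frac{E\{s_t(T)^+\}}{E\{s_t(T)^-\}}=\frac{\Psi(Jt-\delta)}{\Psi(t+\delta)}.$$

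Then $G(0)=\tilde\Gamma_{tilt}$, and $\Gamma_J^*\ge\sup G$ by (4). Since $\Psi(z)\sim\varphi(z)/z^2$ as $z\to\infty$ and $J\ge2$, $G$ tends to zero and attains its maximum. Also

$$(\log G)'(t)=\frac1{m(t+\delta)}-\frac J{m(Jt-\delta)}.\tag{14}$$

Suppose (8) holds. Then $P_{tilt}=\Psi(\delta)\mu_{\delta,-\delta}$ is mixable by Proposition 1. Corollary 1 gives $\Gamma_J^*=G(0)$, which must then be the maximum of $G$.

Suppose (8) fails. Then $G'(0)>0$, so $G$ is maximized at some $t>0$, and $\Gamma=G(t)$ exceeds $\tilde\Gamma_{tilt}$. We verify Theorem 1(a) at this $\Gamma$, treating the outside and the inside of $[-t,Jt]$ separately. Put $a=t+\delta$ and $c=Jt-\delta$. By (14), $m(c)=Jm(a)$.

*Outside the interval.* Proposition 1 gives a zero-sum vector with marginals proportional to $\mu_{a,c}$. It has at least one positive coordinate almost surely, and each coordinate is positive with probability $1/n$. So it has exactly one positive coordinate.

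Add $Jt$ to that coordinate and subtract $t$ from each of the others. The sum remains zero. Hence the measure with density $f_\delta/\Gamma$ on $(Jt,\infty)$ and $f_\delta$ on $(-\infty,-t)$ is mixable.

*Inside the interval.* Mix the zero-sum vectors $(Jv,-v,\dots,-v)$ over $0<v<t$, with weight $Jf_\delta(Jv)\,dv/\Gamma$. This gives a mixable measure with density $wf_\delta$ on $(-t,Jt)$. Here $w=1/\Gamma$ on $(0,Jt)$, and

$$w(-v)=\Lambda(v)/\Gamma,\qquad\Lambda(v)=J^2f_\delta(Jv)/f_\delta(-v).$$

It remains to check that $1\le\Lambda\le\Gamma$ on $[0,t]$. We have

$$\int_t^\infty\{\Lambda(v)-\Gamma\}f_\delta(-v)\,dv=J\bar\Phi(c)-\Gamma\bar\Phi(a)=0,$$

$$\int_t^\infty(v-t)\{\Lambda(v)-\Gamma\}f_\delta(-v)\,dv=\Psi(c)-\Gamma\Psi(a)=0.$$

So $\Lambda-\Gamma$ changes sign at least twice on $(t,\infty)$. Since $\log\Lambda$ is a strictly concave quadratic, both roots of $\Lambda=\Gamma$ exceed $t$. Thus $\Lambda$ increases on $[0,t]$ from $\Lambda(0)=J^2$ and stays below $\Gamma$.

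Adding the two mixable measures verifies Theorem 1(a). Hence $\Gamma_J^*\le G(t)$, which proves (7). ∎

## C Theorem 3

Let $g_\tau(x)=\tilde\Gamma_{tilt}^{-1\{x>0\}}f(x-\tau)$ be the density of $P_{tilt}$. The density $f$ is positive and continuous, and $\tilde\Gamma_{tilt}\to1$ as $\tau\downarrow0$. So $g_\tau/f\to1$ uniformly on compact sets. After a slight increase of $\kappa<1$, Assumption 1 gives, for small $\tau$,

$$J^2g_\tau(-Jx)\le\kappa g_\tau(x)\qquad(|x|\ge L_0).\tag{15}$$

Suppose the theorem fails along a sequence $\tau\downarrow0$. By Corollary 1, $g_\tau$ is not mixable. By §A.1 there are continuous functions $v_\tau$ with $\int v_\tau g_\tau<0$ and

$$\Delta_\tau(x)=\sum_{j=1}^nv_\tau(x_j)\ge0\quad\text{whenever}\quad\sum_{j=1}^nx_j=0.$$

Adding a multiple of $x$ to $v_\tau$ changes neither property. We may therefore normalize so that

$$\int_0^1v_\tau(x)\,dx=0,\qquad\int|v_\tau|g_\tau=1.\tag{16}$$

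In particular, $v_\tau$ is bounded in $L^1$ on compact sets. We will show that it tends to zero on compact sets while its mass cannot escape to infinity.

### C.1 Truncating the null distribution

Let $\Pi$ be the law of the scores $(q_1,\dots,q_n)$ at $\tau=0$. It is exchangeable, with marginal density $f$. Its density on the zero-sum hyperplane is bounded away from zero on compact sets.

Let $f_K\le f$ be the marginal density of the restriction of $\Pi$ to $[-K,K]^n$. Write $\bar\epsilon=J^{-1}\sum_{j\ge2}\epsilon_j$, and let $p_\epsilon$ be the error density. For $j\ge2$ we have $q_j=\{n(\epsilon_j-\bar\epsilon)-q_1\}/J$. Hence, for $|x|\le K$,

$$f(x)-f_K(x)\le\|p_\epsilon\|_\infty\operatorname{pr}\left\{\max_{j\ge2}|n(\epsilon_j-\bar\epsilon)-x|>JK\right\}.$$

So $f_K/f\to1$ uniformly on compact sets as $K\to\infty$.

### C.2 A tail estimate

Fix an integer $M$ and put $L_1=JL_0$. For $k=1,\dots,M$, choose $K_k\ge\max(L_k,M)$ so that $f_{K_k}\ge(1-1/M)f$ on $[-L_k,L_k]$, and put $L_{k+1}=JK_k$.

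The $M$ sets $\{L_k/J<|x|\le K_k\}$ are disjoint. By (16), for each $\tau$ one of them carries at most $1/M$ of $\int|v_\tau|g_\tau$. Write $(L,K)$ for the corresponding pair, and put

$$V_\pm=\int_{|x|>L}v_\tau^\pm g_\tau.$$

Evaluating $\Delta_\tau$ at $(x,-x/J,\dots,-x/J)$ gives $v_\tau^-(x)\le Jv_\tau^+(-x/J)$. A change of variables and (15) yield

$$V_-\le\kappa\int_{|x|>L/J}v_\tau^+g_\tau\le\kappa V_++1/M.$$

With $\kappa'=(1-\kappa)/(1+\kappa)$, it follows that

$$V_+-V_-\ge\kappa'(V_++V_-)-2/M.\tag{17}$$

For small $\tau$, we have $|f_K-g_\tau|\le2g_\tau/M$ on $[-L,L]$ and $f_K\le2g_\tau$ on $[-K,K]$. Using these bounds and then $\int v_\tau g_\tau<0$,

$$\frac1n\int_{[-K,K]^n}\Delta_\tau\,d\Pi=\int v_\tau f_K\le\int_{|x|\le L}v_\tau g_\tau+\frac4M\le-(V_+-V_-)+\frac4M.$$

Combine this with (17). For each $M$ and all small enough $\tau$,

$$\frac1n\int_{[-M,M]^n}\Delta_\tau\,d\Pi+\kappa'\int_{|x|>L_M}|v_\tau|g_\tau\le\frac6M.\tag{18}$$

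### C.3 Passing to the limit

Both terms on the left of (18) are nonnegative, and $M$ is arbitrary. So $\Delta_\tau\to0$ in $L^1$ on compact subsets of the hyperplane.

Let $\psi$ be a smooth, compactly supported probability density. Use $x_1,\dots,x_J$ as coordinates, and integrate $\Delta_\tau$ against $\psi(x_2)\cdots\psi(x_J)$. This step uses $J\ge2$. It gives

$$v_\tau(x)+(J-1)\int v_\tau\psi+\int v_\tau(y)\,\psi^{*(J-1)}(-x-y)\,dy\longrightarrow0$$

in $L^1$ on compact sets, where $\psi^{*(J-1)}$ is a convolution power.

The last two terms and their derivatives in $x$ are bounded on compact sets, uniformly in $\tau$. By the Arzelà–Ascoli theorem, a subsequence of $v_\tau$ converges in $L^1$ on compact sets to a continuous function $v$. The limit satisfies $\sum_jv(x_j)=0$ on the whole hyperplane.

As in the uniqueness proof of Fogarty (2025), this identity with $n\ge3$ makes $v$ odd and additive, and hence linear. The first condition in (16) then forces $v=0$. But fix $M\ge12/\kappa'$. By (16) and (18),

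$$\int_{|x|\le L_M}|v_\tau|g_\tau\ge1/2$$

for all small $\tau$, which is a contradiction. ∎
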